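# Alpha-robust mean-variance reinsurance and investment with an ambiguous default intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and He (2021) derived an equilibrium reinsurance-investment strategy for an $\alpha$-maxmin mean-variance insurer who trades a stock and a defaultable bond. They assume a known default intensity, $\alpha\ge1/2$ and sub-Gaussian claims. We remove these three assumptions and characterize all equilibria among deterministic strategies. If $\alpha>0$ and an explicit concavity condition holds for the stock, then for every horizon and every level of default ambiguity there is a strategy, possibly with a relaxed bond holding, that is an equilibrium at almost every date. The bond holding is unique and pure, and the equilibrium holds at every date, if $\alpha=1$, if default ambiguity is small, or if an explicit inequality is satisfied. For each $\alpha\in(0,1)$ there are markets with no pure deterministic equilibrium. For $\alpha=1$, with positive default ambiguity and default risk premium, the extended Hamilton–Jacobi–Bellman system does not give an equilibrium of this criterion.

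**Keywords:** reinsurance, $\alpha$-maxmin mean-variance criterion, default ambiguity, time-consistent strategy, relaxed equilibrium.

## 1. Introduction

An insurer controls its risk by ceding claims and by choosing its assets, many of which are corporate bonds. The joint decision has been studied under the ruin criterion (Hipp and Plum, 2000), expected utility (Browne, 1995) and the mean-variance criterion (Bäuerle, 2005). The last of these is time-inconsistent. It is usually treated as a game between the decision maker's successive selves (Björk, Khapko and Murgoci, 2017). Zhao, Shen and Zeng (2016) solved such a game with a defaultable bond.

A second line of work allows for an uncertain model. Zeng, Li and Gu (2016) considered a worst-case mean-variance insurer. Zhao, Shen, Zeng and Zhang (2019) added credit default swaps, and Wang, Zhang, Jin and Qian (2019) studied robust insurers with exponential utility and default risk. Building on Ghirardato, Maccheroni and Marinacci (2004), Li, Li and Xiong (2016) introduced the $\alpha$-maxmin mean-variance criterion, which averages the worst and best cases. It has since been applied to Stackelberg games with stochastic volatility (Guan, Liang and Song, 2022) and to models with delay (He, Zhang and He, 2026).

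The closest work is Zhang and He (2021), who added a defaultable bond to the model of Li, Li and Xiong. In their model every source of risk is ambiguous except default, although default intensities are hard to estimate.

Default ambiguity changes the nature of the problem. The variance of the default loss is not additive over time, so the worst and best models change with the date at which they are selected. Han, Pun and Wong (2023) point out this kind of inconsistency in diffusion models. Like Pun (2018), they respond by making nature an equilibrium player too. We keep the global infimum and supremum that define the $\alpha$-maxmin criterion, and solve the resulting problem directly.

Our strategies are deterministic schedules, and the bond position is closed at default. This class contains the strategy of Zhang and He and all deviations in their definition of equilibrium. Within it we prove the following.

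1. We give necessary and sufficient conditions for equilibrium at almost every date, for any claim measure with finite first moment (Theorem 3.1).
2. If $\alpha>0$ and the constant $\Gamma$ in (4.1) is positive, such an equilibrium always exists, provided the bond holding may be relaxed. When the stock has a nonzero risk premium, both conditions are necessary (Theorems 4.1 and 4.2).
3. Under these two conditions, the bond holding is unique and pure if $\alpha=1$, if inequality (4.4) holds, or if default ambiguity is small. Without default ambiguity we recover the strategy of Zhang and He, with the bond holding in closed form.
4. For every $\alpha\in(0,1)$, pure equilibria fail to exist in some markets. Thus $\alpha=1$ is the only attitude for which they always exist.

We also show that for $\alpha=1$ the extended Hamilton–Jacobi–Bellman (HJB) system overinvests in the bond near the horizon, whenever default ambiguity and the default risk premium are positive (Proposition 4.1).

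Integral equations for deterministic equilibria of law-dependent preferences appear, in diffusion markets, in Liang, Xia and Yuan (2023) and Liang, Wang and Xia (2024). Relaxed equilibria for other time-inconsistent problems were constructed by Nguwi and Privault (2022) and Bayraktar, Huang, Wang and Zhou (2023). The latter also give an example without a pure equilibrium. The particular difficulties here are that the control set is unbounded and that the best-case model need not be unique, so the criterion need not be differentiable.

Section 2 presents the model and Section 3 the criterion and verification theorem. Section 4 solves the post-default and pre-default problems. Section 5 gives a numerical illustration and Section 6 concludes.

## 2. The model

Fix a horizon $T$. Under the reference measure $\mathbb P$ the following objects are independent:

- Brownian motions $W_1$ and $W_2$;
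- a Poisson random measure $N$ with compensator $v(dz)\,dt$ on $(0,\infty)$;
- a default time $\tau$, exponential with rate $\lambda>0$;
- a uniform variable $U$ on $[0,1]$, revealed at $\tau$ and used only for relaxed strategies.

### 2.1. Surplus process

We assume only that $0<\bar z:=\int z\,v(dz)<\infty$. The insurer and the reinsurer use the expected value principle with loadings $0<\theta<\eta$. With retention $\pi_{\rm q}(t)\ge0$, the increment of the surplus is
$$
[\theta-\eta+(1+\eta)\pi_{\rm q}(t)]\bar z\,dt+\sigma_1dW_1(t)-\pi_{\rm q}(t)\int z\,N(dt,dz).
$$

### 2.2. Financial market

The interest rate is $r>0$, and we put $a(t)=e^{r(T-t)}$. The stock has return $\mu\,dt+\sigma_2(\rho\,dW_1+\hat\rho\,dW_2)$, where $\sigma_2>0$ and $\hat\rho=\sqrt{1-\rho^2}$. The defaultable bond matures after $T$. It earns $r+\delta$ before default, loses the fraction $\zeta\in(0,1]$ of its value at default, and is not traded afterwards. The ratio of the risk-neutral to the reference default intensity is
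$$
\kappa=\frac{\delta}{\zeta\lambda}\ge1 .
$$

### 2.3. Wealth process

**Definition 2.1.** A *strategy* $\pi$ consists of bounded Borel functions $\pi_{\rm s}(t)$, $\pi_{\rm q}(t)\ge0$ and $\pi_{\rm p}(t,u)$, where $t\in[0,T]$ and $u\in[0,1]$. They are the amount in the stock, the retention and the pre-default amount in the bond. The strategy is *pure* if $\pi_{\rm p}$ does not depend on $u$, and *relaxed* otherwise.

With $\bar\pi_{\rm p}(t)=\int_0^1\pi_{\rm p}(t,u)\,du$, wealth follows
$$
\begin{aligned}
dX={}&\big[rX+(\mu-r)\pi_{\rm s}+(\theta-\eta+(1+\eta)\pi_{\rm q})\bar z+\delta\bar\pi_{\rm p}1_{\{t<\tau\}}\big]dt\\
&+(\sigma_1+\rho\sigma_2\pi_{\rm s})dW_1+\hat\rho\sigma_2\pi_{\rm s}dW_2-\pi_{\rm q}\int z\,N(dt,dz)-\zeta\pi_{\rm p}(t,U)\,d1_{\{\tau\le t\}}.
\end{aligned}
$$
For pure strategies this is the wealth equation of Zhang and He. A relaxed strategy describes rapid alternation between bond positions. The spread is earned on the average position, and default strikes one of the positions at random.

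Let $\ell(x)=(1-x)\ln(1-x)+x$. A *distortion* $\phi\in\Theta$ consists of deterministic functions $\phi_1(t)$, $\phi_2(t)$, $\phi_3(t,z)<1$ and $\phi_4(t,u)<1$ such that
$$
\int_0^T\Big[\phi_1^2+\phi_2^2+\int\ell(\phi_3)\,dv+\int_0^1\ell(\phi_4)\,du\Big]dt<\infty .
$$
Under the associated measure $\mathbb Q^\phi$, each $W_i+\int\phi_i\,dt$ is a Brownian motion, $N$ has compensator $(1-\phi_3)v(dz)\,dt$, and $(\tau,U)$ has hazard $\lambda(1-\phi_4)\,du\,dt$. These four sources of risk remain independent. The component $\phi_4$ is absent in Zhang and He.

## 3. Problem formulation

Let $h=0$ before default and $h=1$ afterwards. Fix $\gamma,\beta_1,\beta_2,\beta_3>0$, $\beta_4\ge0$ and $\alpha\in[0,1]$, and put $\hat\alpha=1-\alpha$. The penalty is
$$
C_{t,h}(\phi)=\int_t^T\Big[\frac{\phi_1^2}{2\beta_1}+\frac{\phi_2^2}{2\beta_2}+\frac1{\beta_3}\int\ell(\phi_3)\,dv\Big]dt'
+\frac{1-h}{\beta_4}\,\mathbb E^\phi\Big[\int_t^{\tau\wedge T}\!\!\int_0^1\lambda\ell(\phi_4)\,du\,dt'\,\Big|\,\tau>t\Big].
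$$
The last expectation is the relative entropy of the default outcome on $(t,T]$. When $\beta_4=0$ we require $\phi_4=0$ and omit this term, which gives the penalty of Zhang and He.

Let $\mathrm{MV}^\phi=\mathbb E^\phi_{t,x,h}[X(T)]-\frac\gamma2\operatorname{Var}^\phi_{t,x,h}[X(T)]$, with value $-\infty$ if the second moment is infinite. The criterion is
$$
J^\pi(t,x,h)=\alpha\inf_{\phi\in\Theta}\{\mathrm{MV}^\phi+C_{t,h}(\phi)\}+\hat\alpha\sup_{\phi\in\Theta}\{\mathrm{MV}^\phi-C_{t,h}(\phi)\}. \tag{3.1}
$$
A term with zero weight is omitted. A strategy is *admissible* if $J^\pi$ is finite.

**Definition 3.1.** Let $\pi$ be admissible. Let $\pi^\epsilon$ equal a constant $\tilde\pi=(\tilde\pi_{\rm s},\tilde\pi_{\rm q},\tilde\pi_{\rm p})\in\mathbb R\times\mathbb R_+\times\mathbb R$ on $[t,t+\epsilon)$, and equal $\pi$ elsewhere. Then $\pi$ is an *equilibrium at date* $t<T$ if
$$
\liminf_{\epsilon\downarrow0}\frac{J^\pi(t,x,h)-J^{\pi^\epsilon}(t,x,h)}{\epsilon}\ge0\qquad\text{for all }x,h,\tilde\pi .
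$$
It is an *equilibrium* if this holds for almost every $t$.

Zhang and He require the inequality at every date, and we say explicitly when we obtain this. We identify strategies for which $\pi_{\rm s}(t)$, $\pi_{\rm q}(t)$ and the law of $\pi_{\rm p}(t,U)$ agree for almost every $t$.

**The default loss.** Use the backward clock $s=\lambda(T-t)\in[0,S]$, where $S=\lambda T$, and define
$$
I(s)=\gamma\delta\int_t^Ta\,\bar\pi_{\rm p}\,dt',\qquad y(s,u)=\gamma\zeta a(t)\pi_{\rm p}(t,u)+I(s).
$$
Thus $y/\gamma$ is the terminal value of the loss from default at $t$, including the forgone spread. Let $\nu_s$ be the law of $y(s,U)$ and $\bar y(s)$ its mean. Then $I'=\kappa(\bar y-I)$, so
$$
I(s)=\kappa\int_0^se^{-\kappa(s-\sigma)}\bar y(\sigma)\,d\sigma,\qquad \pi_{\rm p}(t,u)=\frac{y(s,u)-I(s)}{\gamma\zeta a(t)}. \tag{3.2}
$$
By taking quantile functions, every measurable family $(\nu_s)$ with uniformly bounded supports arises from a bond strategy.

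Given survival to $t$, the bond contributes $(I(s)-Y)/\gamma$ to terminal wealth, where $Y$ has reference law
$$
P_s=e^{-s}\delta_0+\int_0^se^{-(s-\sigma)}\nu_\sigma\,d\sigma . \tag{3.3}
$$
Here $\delta_y$ denotes a unit mass at $y$.

Put $b=\beta_4/\gamma$ and
$$
f(y,m)=y+\tfrac12(y-m)^2=\tfrac12(1+y-m)^2+m-\tfrac12 .
$$
For $b>0$ and a compactly supported law $P$ with mean $m_0(P)$, define
$$
Z_-(P,m)=\int e^{bf(y,m)}P(dy),\qquad Z_+(P,m)=\int e^{-bf(y,m)}P(dy),
$$
$$
R_-=\tfrac1b\ln\min_mZ_-,\qquad R_+=-\tfrac1b\ln\max_mZ_+,\qquad R=\alpha R_-+\hat\alpha R_+ .
$$
The function $Z_-$ is strictly convex and coercive in $m$, so it has a unique minimizer $m_-$. The function $Z_+$ is positive, analytic and vanishes at infinity, so its set $M(P)$ of maximizers is finite and nonempty. Set
$$
p_-(y)=\frac{e^{bf(y,m_-)}}{Z_-(P,m_-)},\qquad p_+(y)=\frac{e^{-bf(y,m)}}{Z_+(P,m)},
$$
$$
H(y;P,m)=\kappa y-\frac\alpha b\,p_-(y)+\frac{\hat\alpha}b\,p_+(y). \tag{3.4}
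$$
The first-order conditions show that $p_-P$ has mean $m_-$, and that $p_+P$ has mean $m$ when $m\in M(P)$. We denote the variances of these two laws by $V_-$ and $V_+$. Finally, $\partial_yH=\kappa-\Phi$, where
$$
\Phi=\alpha\Phi_-+\hat\alpha\Phi_+,\qquad \Phi_-=(1+y-m_-)p_-,\qquad \Phi_+=(1+y-m)p_+ .
$$
For $b=0$ we put $R(P)=\min_m\int f\,dP$, $M(P)=\{m_0\}$ and $H=\kappa y-f(y,m_0)$.

For the other two decisions, let $k(x)=x+\gamma x^2/2$, $\gamma_i=\gamma+(2\alpha-1)\beta_i$ and
$$
\begin{aligned}
F_1(t,w)&=a(t)(\mu-r)w-\tfrac12a(t)^2\big[\gamma_1(\sigma_1+\rho\sigma_2w)^2+\gamma_2\hat\rho^2\sigma_2^2w^2\big],\\
F_2(q)&=(1+\eta)\bar zq-\int\Psi(qz)\,v(dz)\in[-\infty,\infty),\qquad q\ge0,\\
\Psi(x)&=\beta_3^{-1}\big[\alpha(e^{\beta_3k(x)}-1)+\hat\alpha(1-e^{-\beta_3k(x)})\big].
\end{aligned}
$$
By monotone convergence, $F_2$ is left-continuous and upper semicontinuous.

**Lemma 3.1.** For $b>0$, with $\mathrm{KL}$ denoting relative entropy,
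$$
\begin{aligned}
R_-(P)&=\max_Q\{E_QY+\tfrac12\operatorname{Var}_QY-b^{-1}\mathrm{KL}(Q|P)\},\\
R_+(P)&=\min_Q\{E_QY+\tfrac12\operatorname{Var}_QY+b^{-1}\mathrm{KL}(Q|P)\}.
\end{aligned}\tag{3.5}
$$
The extrema are attained at $p_-P$ and at $p_+P$ with $m\in M(P)$, respectively. For all $b\ge0$,
$$
J^\pi(t,x,h)=a(t)x+\int_t^T\big[(\theta-\eta)\bar za+F_1(t',\pi_{\rm s})+F_2(a\pi_{\rm q})\big]dt'+\frac{1-h}\gamma\big[I(s)-R(P_s)\big]. \tag{3.6}
$$

*Proof.* We use the identity $E_QY+\frac12\operatorname{Var}_QY=\min_mE_Qf(Y,m)$ and the Gibbs formula $\ln E_Pe^g=\max_Q\{E_Qg-\mathrm{KL}(Q|P)\}$. Exchanging two minima gives the formula for $R_+$. Taking $m=m_-$ shows that the first expression in braces is at most $R_-$. Equality holds at $p_-P$, because that law has mean $m_-$.

Under each $\mathbb Q^\phi$, the contributions of $W_1$, $W_2$, $N$ and $(\tau,U)$ to $X(T)$ are independent. Each is affected by one component of $\phi$. Both optimizations in (3.1) therefore split into four.

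A Brownian exposure with terminal value $e$ contributes $-e\phi_i-\gamma e^2/2\pm\phi_i^2/(2\beta_i)$ per unit time. Its extreme values are $-(\gamma\pm\beta_i)e^2/2$, which gives $F_1$.

A claim with terminal value $x=a\pi_{\rm q}z$ contributes $-k(x)(1-\phi_3)\pm\ell(\phi_3)/\beta_3$. The pointwise optimizers are $1-\phi_3=e^{\pm\beta_3k(x)}$, which gives $F_2$. Their truncations to $z\le n$ belong to $\Theta$ and approach the extreme values by monotone convergence.

For default, the entropy of the outcome is at least that of the induced law of $Y$, with equality when the density is a function of $Y$. The densities $p_\pm(Y)$ are bounded above and away from zero. Each is therefore generated by a $\phi_4$ in our class: take the hazard to be the outcome density divided by the survival probability. Now (3.5) gives the last term of (3.6). $\square$

**Continuity and derivatives.** We equip the laws on a fixed compact interval with the Wasserstein distance $\mathcal W_1$. Integrals of smooth functions are Lipschitz for this distance. Hence $R_\pm$ and $m_-$ are Lipschitz, and $M$ is upper semicontinuous. For $\alpha>0$, $H\to-\infty$ uniformly as $|y|\to\infty$, so its set of maximizers is bounded and upper semicontinuous.

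We call a maximizer *nondegenerate* if the second derivative there is negative. By the implicit function theorem, a unique nondegenerate maximizer remains so under small perturbations and depends on them in a Lipschitz way.

By Lebesgue's differentiation theorem, $dP_s/ds=\nu_s-P_s$ for almost every $s$, uniformly on compact sets of continuous test functions. For $b>0$, the envelope theorem then gives, for almost every $s$ and every $m\in M(P_s)$,
$$
m_0'=\bar y-m_0,\qquad bR_-'=\int p_-\,d\nu_s-1,\qquad bR_+'=1-\int p_+\,d\nu_s. \tag{3.7}
$$
Differentiating the first-order conditions in $m$ gives
$$
m_-'=\frac{\int(y-m_-)p_-\,d\nu_s}{1+bV_-},\qquad m_+'=\frac{\int(y-m_+)p_+\,d\nu_s}{1-bV_+}. \tag{3.8}
$$
The second formula applies where $M(P_s)=\{m_+\}$ and $m_+$ is nondegenerate. Note that $\partial_m^2\ln Z_+=-b(1-bV_+)$.

**Theorem 3.1 (Verification theorem).** An admissible strategy is an equilibrium if and only if, for almost every $t$, $\pi_{\rm s}(t)$ maximizes $F_1(t,\cdot)$, $a(t)\pi_{\rm q}(t)$ maximizes $F_2$, and
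$$
\operatorname{supp}\nu_s\subset\operatorname*{arg\,max}_{y\in\mathbb R}H(y;P_s,m)\quad\text{for every }m\in M(P_s). \tag{E}
$$
If the strategy is pure and continuous, $a\pi_{\rm q}$ is constant, and these conditions hold for all $t$, then it is an equilibrium at every date.

*Proof.* Let $t$ be a right Lebesgue point of $F_1(\cdot,\pi_{\rm s})$, of $F_2(a\pi_{\rm q})$ and, in the weak sense, of $\nu_{\lambda(T-\cdot)}$. Almost every date has this property. Under the last hypothesis of the theorem, every date has it.

Put $\tilde y=\gamma\zeta a(t)\tilde\pi_{\rm p}+I(s)$, which ranges over $\mathbb R$. The deviation leaves $y$ unchanged on $[0,s-\lambda\epsilon]$ and replaces it by $\tilde y+O(\epsilon)$ on $(s-\lambda\epsilon,s]$. By (3.2) and (3.3),
$$
I^\epsilon(s)-I(s)=\lambda\epsilon\kappa(\tilde y-\bar y(s))+o(\epsilon),\qquad P_s^\epsilon-P_s=\lambda\epsilon(\delta_{\tilde y}-\nu_s)+o(\epsilon).
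$$

We use Danskin's formula. If $g_\epsilon=g+\epsilon g_1+o(\epsilon)$ uniformly on a compact set, with $g$ and $g_1$ continuous, then
$$
\max g_\epsilon=\max g+\epsilon\max_{\arg\max g}g_1+o(\epsilon).
$$
The formula applies to $R_\pm$, because the optimal $m$ lie in the convex hull of the support. Since $a$ is decreasing and $F_2$ is left-continuous, (3.6) yields
$$
\begin{aligned}
\lim_{\epsilon\downarrow0}\frac{J^{\pi^\epsilon}-J^\pi}\epsilon={}&[F_1(t,\tilde\pi_{\rm s})-F_1(t,\pi_{\rm s})]+[F_2(a\tilde\pi_{\rm q})-F_2(a\pi_{\rm q})]\\
&+(1-h)\frac\lambda\gamma\max_{m\in M(P_s)}\Big[H(\tilde y;P_s,m)-\int H(y;P_s,m)\,\nu_s(dy)\Big].
\end{aligned}
$$
The three terms depend on separate components of $\tilde\pi$, and each has a nonnegative supremum. The limit is nonpositive for all deviations exactly when all three suprema vanish. These are the stated conditions. $\square$

## 4. Solution to the optimization problem

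### 4.1. Post-default case: $h=1$

The coefficient of $w^2$ in $F_1$ is $-a^2\sigma_2^2\Gamma/2$, where
$$
\Gamma=\gamma+(2\alpha-1)(\beta_1\rho^2+\beta_2\hat\rho^2). \tag{4.1}
$$
If $\Gamma<0$, then $F_1$ has no maximizer. If $\Gamma=0$ and $\mu\ne r$, it is affine with nonzero slope at all but at most one date.

If $\alpha>0$, then $\Psi\ge\alpha k$, so $F_2(q)\to-\infty$ as $q\to\infty$. Since $F_2$ is upper semicontinuous and $F_2(0)=0$, it has a maximizer. For $\alpha\ge1/2$, the derivative $d\Psi/dk=\alpha e^{\beta_3k}+\hat\alpha e^{-\beta_3k}$ is positive and nondecreasing on $k\ge0$. Then $\Psi$ is strictly convex and the maximizer is unique.

If $\alpha=0$, then $\Psi(x)\le C\min(x,1)$. Dominated convergence gives $F_2(q)/q\to(1+\eta)\bar z$, so there is no maximizer. Together with Theorem 3.1, this proves the following.

**Theorem 4.1.** There is no equilibrium if $\alpha=0$, if $\Gamma<0$, or if $\Gamma=0$ and $\mu\neq r$. If $\alpha>0$ and $\Gamma>0$, the stock and reinsurance conditions of Theorem 3.1 hold exactly when, for almost every $t$,
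$$
\pi_{\rm s}^*(t)=\frac{(\mu-r)e^{-r(T-t)}-\rho\sigma_1\sigma_2\gamma_1}{\sigma_2^2\Gamma},\qquad a(t)\pi_{\rm q}^*(t)\in\arg\max F_2 . \tag{4.2}
$$
The set $\arg\max F_2$ is nonempty and compact, and it is a singleton for $\alpha\ge1/2$. The post-default value is $a(t)x+B_1(t)$, where
$$
B_1(t)=\int_t^T\big[(\theta-\eta)\bar za+F_1(t',\pi_{\rm s}^*)+\max F_2\big]dt' .
$$

The equation $F_2'=0$ is equation (4.16) of Zhang and He. Formula (4.2) also covers boundary maximizers. For example, if $\int_1^\infty e^{cz^2}v(dz)=\infty$ for all $c>0$, the insurer cedes every claim.

### 4.2. Pre-default case: $h=0$

Assume $\alpha>0$. A *solution* is a measurable family $(\nu_s)$ with uniformly bounded supports that satisfies (E) almost everywhere.

For $b=0$, condition (E) says that $y=m_0+\kappa-1$. Then $m_0'=\kappa-1$, so the unique solution is $y(s)=(\kappa-1)(1+s)$. In the next four lemmas $b>0$.

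**Lemma 4.1 (A priori bound).** Every solution on $[0,s_0]\subset[0,S]$ satisfies
$$
R(P_s)\le\kappa\,m_0(P_s). \tag{4.3}
$$
For almost every $s$, the support of $\nu_s$ lies in a compact interval that depends only on $\alpha,b,\kappa,S$.

*Proof.* By (3.7) and (E),
$$
R'=\kappa m_0'-\int H\,d(\nu_s-P_s)\le\kappa m_0'.
$$
This proves (4.3).

Put $L=b^{-1}\ln\int e^{by^2/8}dP_s\ge0$. The atom at zero gives $m_-^2/2\le R_-+S/b$. Since $f(y,m)\ge y^2/8-2-m^2/2$, it follows that $L\le2R_-+2+S/b$.

Next, $-f\le-y\le\alpha y^2/32+8/\alpha$. Jensen's inequality gives $R_+\ge-\alpha L/4-8/\alpha$, and also $m_0^2\le8L$. Hence (4.3) implies
$$
\alpha L/4-C\le\kappa\sqrt{8L},
$$
so $L$ is bounded. The atom at zero also gives $R_+\le S/b$. Therefore $R_+$, $R_-$ and $m_-$ are bounded. Each $m\in M(P_s)$ satisfies $|m|\le e^S\int|y|e^{-by}dP_s$, so it is bounded too.

Consequently $H(y)\le\kappa y-ce^{by^2/8}+C$ with $c>0$, while $H(0)\ge-e^S/b$. This bounds the maximizers of $H$. $\square$

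A compactness argument alone would produce a control that mixes best responses to different elements of $M(P_s)$. Condition (E) requires a best response to all of them. We therefore construct a path along which $M(P_s)$ is almost always a singleton.

**Lemma 4.2 (Existence).** There is a solution on $[0,S]$.

*Proof.* By Lemma 4.1, the union of a chain of solutions is a solution. By Zorn's lemma it suffices to extend any solution on $[0,s_0]$, with $0\le s_0<S$, to a longer interval.

Write $P=P_{s_0}$. Choose $m^*\in M(P)$ for which $\max_yH(y;P,m^*)$ is largest. Let $A$ be the set of maximizers of $H(\cdot;P,m^*)$. It is finite by analyticity.

*Step 1: a restricted problem.* For a nonempty compact set $\mathcal Y$, define
$$
\mathcal B(P')=\bigcup_{m\in M(P')}\operatorname*{arg\,max}_{y\in\mathcal Y}H(y;P',m).
$$
This map has nonempty values and a closed graph. On a grid of mesh $1/n$ starting at $s_0$, choose a point of $\mathcal B(P^n_s)$ at each node and hold it until the next node. This defines $y^n$ and, through (3.3), $P^n$.

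Along a subsequence, $ds\,\delta_{y^n(s)}$ converges weakly to some $ds\,\nu_s$, and $P^n_s\to P_s$ uniformly. Each point of the support of the limit is a limit of points $(s_n,y^n(s_n))$. Hence $\operatorname{supp}\nu_s\subset\mathcal B(P_s)$ almost everywhere.

If $\alpha=1$, then $H$ does not depend on $m$. Take $\mathcal Y$ to be a compact neighbourhood of $A$. Near $s_0$ it contains all global maximizers, so (E) holds.

Now let $\alpha<1$. It suffices to choose $\mathcal Y$ so that, for almost every $s>s_0$ near $s_0$, the set $M(P_s)$ is a singleton and the global maximizers of $H$ lie in $\mathcal Y$.

*Step 2: the other elements of $M(P)$ disappear.* Let $y\in A$ and $m\in M(P)\setminus\{m^*\}$. The choice of $m^*$ gives $H(y;P,m)\le H(y;P,m^*)$, that is, $e^{-bf(y,m)}\le e^{-bf(y,m^*)}$. If equality held, $y$ would maximize both Hamiltonians, and subtracting the two first-order conditions would give $m=m^*$. So the inequality is strict.

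It remains strict for $y$ near $A$ and $m$ near $M(P)\setminus\{m^*\}$. Put $G(s,m)=e^sZ_+(P_s,m)$, so that
$$
G(s,m)=G(s_0,m)+\int_{s_0}^se^\sigma\!\int e^{-bf(y,m)}\nu_\sigma(dy)\,d\sigma .
$$
If $\mathcal Y$ lies in a small neighbourhood of $A$, then $G(s,m)<G(s,m^*)$ for all such $m$ and all $s>s_0$. Upper semicontinuity now shows that $M(P_s)$ shrinks to $\{m^*\}$ as $s\downarrow s_0$.

*Step 3: $m^*$ is nondegenerate, or $A=\{m^*\}$.* Take $\mathcal Y$ to be a small compact neighbourhood of $A$. For $s>s_0$ near $s_0$, the function $G(s,\cdot)$ is strictly concave on a fixed neighbourhood of $m^*$. In the first case this follows by continuity. In the second case, the analytic function $G(s_0,\cdot)$ is concave near its maximum, and $e^{-bf(y,\cdot)}$ is strictly concave within distance $b^{-1/2}$ of $y$.

Thus $M(P_s)$ is a singleton. The global maximizers of $H$ lie in $\mathcal Y$ by upper semicontinuity.

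*Step 4: $m^*$ is degenerate and $A$ contains a point $y^\circ\ne m^*$.* Suppose $y^\circ>m^*$; the other case is the same with the directions reversed. Take $\mathcal Y$ to be a small compact neighbourhood of $A\cap(m^*,\infty)$.

For $s_0\le s<s'$, the function $G(s',\cdot)-G(s,\cdot)$ is strictly increasing near $m^*$. Comparing maximizers gives
$$
m^*\le\min M(P_s)\le\max M(P_s)\le\min M(P_{s'})
$$
for $s_0<s<s'$ near $s_0$. Hence $M(P_s)$ is a singleton except at countably many $s$.

For $m\in M(P_s)$, degeneracy of $m^*$ gives
$$
0=\partial_mG(s,m)\ge-C(m-m^*)^2+c(s-s_0)
$$
with $c>0$. Thus $m>m^*$ and $s-s_0=o(m-m^*)$. Since $H$ is Lipschitz in $P$ and $\partial_mZ_+(P,m^*)=0$, we obtain, uniformly for bounded $y$,
$$
H(y;P_s,m)=H(y;P,m^*)+(m-m^*)\big[\hat\alpha(y-m^*)p_+(y)+o(1)\big].
$$
Here $p_+$ is evaluated at $(P,m^*)$.

Let $y$ be a limit point of global maximizers as $s\downarrow s_0$. Then $y\in A$, and comparison with $y^\circ$ gives $(y-m^*)p_+(y)\ge(y^\circ-m^*)p_+(y^\circ)>0$. Hence $y>m^*$. The global maximizers therefore lie in $\mathcal Y$ for $s$ near $s_0$. $\square$

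Call a law $P$ *regular* if $Z_+(P,\cdot)$ has a unique nondegenerate maximizer $m_+$ and $H(\cdot;P,m_+)$ has a unique nondegenerate maximizer $y(P)$. For $\alpha=1$ we drop the first requirement. Regularity is an open property, and $y(P)$ is locally Lipschitz on regular laws.

**Lemma 4.3 (Uniqueness).** In each of the following cases the solution is unique, pure and continuous, and it satisfies (E) for every $s$.

(a) $\alpha=1$.

(b) With $\Lambda=\max\{\kappa/\alpha,\ e^S,\ e^{b/2}\}$,
$$
S\le\tfrac12\quad\text{and}\quad2\hat\alpha\,e^{\,b+\Lambda S-3/2}<\alpha. \tag{4.4}
$$

(c) $b\le b_0$, where $b_0>0$ depends only on $\alpha,\kappa,S$. In this case $y(s)=(\kappa-1)(1+s)+O(b)$ uniformly on $[0,S]$.

*Proof.* Suppose that every $P_s$ along some solution is regular. Then $\nu_s=\delta_{y(P_s)}$ is pure and continuous. If a second solution agrees with it up to $s_0$, then for $s$ slightly larger,
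$$
\mathcal W_1(P_s,\tilde P_s)\le\int_{s_0}^s|y(P_\sigma)-y(\tilde P_\sigma)|\,d\sigma\le C\int_{s_0}^s\mathcal W_1(P_\sigma,\tilde P_\sigma)\,d\sigma .
$$
Gronwall's inequality and continuation give uniqueness. It remains to prove regularity. We use
$$
\Phi'=\alpha\big[1+b(1+y-m_-)^2\big]p_-+\hat\alpha\big[1-b(1+y-m_+)^2\big]p_+ . \tag{4.5}
$$

*(a)* Here $\Phi'>0$, so every law is regular.

*(b)* Take a solution. Let $s_1$ be the largest $s$ such that $\nu_\sigma$ is carried by $[0,\infty)$ for almost every $\sigma\le s$. Fix $s\le s_1$.

*The best case is unique.* With $g(x)=e^{-x^2/2}$ and $x=\sqrt b\,m$, we have
$$
e^sZ_+=g(x)+\int g(x-\sqrt b\,y)\,\xi(dy)
$$
for a measure $\xi$ of mass at most $e^{1/2}-1<2/3$. At a maximizer, $x\ge0$. Comparison with $x=0$ gives $g(x)>1/3$, so $x<3/2$. The first-order condition gives $xg(x)\le\frac23e^{-1/2}<0.41$. Since $xg(x)>0.44$ on $[1/2,3/2]$, we have $x<1/2$. On $[0,1/2]$ the second derivative is at most $-\frac34e^{-1/8}+\frac23\cdot2e^{-3/2}<0$. So $m_+$ is unique and nondegenerate.

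*The means satisfy $m_+\le m_-$.* Write $m=m_+$ and $\chi_\pm(x)=xe^{\mp bx^2/2}$. Both functions are odd and have positive derivative at $m$. On $[-m,\infty)$, $\chi_+$ lies below its tangent at $m$, and $\chi_-$ lies above its tangent at $m$.

Since $e^{-s}>1/2$, we can write $P_s=\frac12\delta_0+\frac12P'$, where $P'$ is a law on $[0,\infty)$ with mean $2m_0$. Applying the tangent bounds under $P'$ gives
$$
\int\chi_+(y-m)\,dP_s\le\chi_+'(m)(m_0-m),\qquad\int\chi_-(y-m)\,dP_s\ge\chi_-'(m)(m_0-m).
$$
The first-order condition for $m$ is $\int\chi_+(y-m)e^{-b(y-m)}dP_s=0$. Because $xe^{-bx}\le x\le xe^{bx}$, the first bound gives $m_0\ge m$. The second then gives $\int\chi_-(y-m)e^{b(y-m)}dP_s\ge0$. This says that $\partial_mZ_-(P_s,m)\le0$, so $m\le m_-$.

*The Hamiltonian is concave.* Suppose $y\ge0$ and $\Phi(y)=\kappa$. If $y\ge m_-$, then $\Phi_+(y)\ge0$, so $p_-(y)\le\kappa/\alpha$. If $y\le m_-$, convexity gives
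$$
p_-(y)\le\max\{p_-(0),p_-(m_-)\}\le\max\{e^s,e^{b/2}\}.
$$
Here we used $e^{-s}p_-(0)\le1$ and $p_-(m_-)=e^{b/2}\min p_-\le e^{b/2}$. By (3.7), $bR_-\le(\Lambda-1)s$. Since also $bR_+\le s$ and $m_\pm\ge0$,
$$
\min p_-\ge e^{-b/2-(\Lambda-1)s},\qquad\max p_+\le e^{b/2+s}.
$$
Now $(1-x)e^{-x/2}\ge-2e^{-3/2}$ for $x\ge0$. Hence (4.5) and (4.4) give
$$
\Phi'\ge\alpha\min p_--2e^{-3/2}\hat\alpha\max p_+>0,
$$
and $P_s$ is regular.

Finally, $\int\Phi\,dP_{s_1}=1$ and $\Phi$ is increasing, so $\Phi(0)\le1$. If $\kappa>1$, then $y(P_{s_1})>0$, and continuity forces $s_1=S$. If $\kappa=1$, then $\delta_0$ is regular with $y(\delta_0)=0$, so $\nu\equiv\delta_0$ is a solution with regular laws.

*(c)* Let $K_0=\kappa(1+S)$, and let $P$ be carried by $[-K_0,K_0]$. For small $b$ we have $\partial_m^2\ln Z_+\le-b+b^2K_0^2<0$. Uniformly in $P$, we also have $m_\pm=m_0+O(b)$ and $\min p_-=1+O(b)$.

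For $y\le-K_0-1$ we have $\Phi\le0$, and for $y\ge K_0$ we have $\Phi\ge\alpha(1+y-K_0)\min p_-$. So all roots of $\Phi=\kappa$ lie in a fixed bounded interval. On that interval, $\Phi=1+y-m_0+O(b)$ in $C^1$. Thus $P$ is regular and $y(P)=m_0+\kappa-1+O(b)$.

As long as a solution stays in $[-K_0,K_0]$, (3.7) gives $y(s)=(\kappa-1)(1+s)+O(b)$. For small $b$ this is an interior point, so the solution stays in the interval up to $S$. $\square$

The next lemma shows that relaxed strategies are needed. The mechanism is a sliding mode in the sense of Filippov (1988). A small default exposure eventually becomes as attractive as a large one, but using it makes it less attractive at once.

**Lemma 4.4 (No pure solution).** Let $\alpha\in(0,1)$ and $b=\alpha/4$. For all sufficiently large $\kappa$, there is no pure solution on $[0,3\ln\kappa]$.

*Proof.* Let $S=3\ln\kappa$, and suppose that pure solutions $y(\cdot)$ exist along a sequence $\kappa\to\infty$. The positive constants $c,C$ below depend only on $\alpha$, and all asymptotic estimates are uniform in $s$.

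Call $y$ *high at* $s$ if $y\ge0$ and $\alpha\Phi_-(y)\ge\kappa/2$. Let $s_1$ be the largest $s\le S$ such that $y(\sigma)$ is high at $\sigma$ for almost every $\sigma\le s$.

*Step 1: estimates for $s\le s_1$.* On this interval $m_\pm\ge0$. Define $K$ by $(1+K)e^{b(1+K)^2/2}=\kappa/2$, so that $K\to\infty$. Since $\min p_-\le1$, a high $y$ satisfies $y\ge m_-+K$. It also satisfies
$$
y\ge\sqrt\kappa\qquad\text{or}\qquad p_-(y)\ge\sqrt\kappa/4.
$$

Suppose $s_1\ge1$. One of these alternatives holds on at least half of $[0,1]$. In the first case use $R_-\ge m_0$, and in the second use (3.7). Either way, $R_-(P_1)\ge c\sqrt\kappa$. Since $bR_-'\ge-1$, this bound persists on $[1,s_1]$ with a smaller $c$.

Under the second alternative $p_-(y)\ge1$, so $y+y^2/2\ge f(y,m_-)\ge R_-$. Thus $y(s)\ge c\kappa^{1/4}$ almost everywhere on $[1,s_1]$. Whether or not $s_1\ge1$, it follows that
$$
\int_0^{s_1}e^{\sigma-by(\sigma)}d\sigma\le e^{1-bK}+\kappa^3e^{-c\kappa^{1/4}}\to0 .
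$$
Hence $e^sZ_+(P_s,m)\to e^{-bm^2/2}$ uniformly in $m$, together with two derivatives. The maximizer $m_+$ is therefore unique and nondegenerate, and
$$
m_+\to0,\qquad V_+\to0,\qquad p_+(y)=(1+o(1))\,e^{s-bf(y,m_+)}. \tag{4.6}
$$

For $1\le s\le s_1$, the law $P_s$ has mass less than $1/2$ at zero and the rest on $[K,\infty)$. So $\int(y-m)e^{bf}dP_s>0$ for $0\le m<K/2$, which gives $m_-\ge K/2$. Then $p_-(1/2)\le e^{s+b(5/8-m_-/2)}=o(e^s)$, and
$$
H(1/2)\ge(\hat\alpha/b)\,e^s\,(e^{-5b/8}-o(1)),\qquad1\le s\le s_1. \tag{4.7}
$$

*Step 2: maximizers of $H$ for $s\le s_1$.* Every maximizer exceeds $-1$, because $\Phi\le0$ on $(-\infty,-1]$. Also $\max H\ge H(m_-+K)\ge\kappa(K-1/b)$. Consider any sequence of maximizers $y$ as $\kappa\to\infty$.

If $y$ stays bounded, then $H(y)\le\kappa y+Ce^s$ forces $e^s/\kappa\to\infty$. Comparing $H(y)$ with (4.7) gives $f(y,0)\le5/8+o(1)$, so $y\le1/2+o(1)$.

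If $y\to\infty$, then $H(y)\le\kappa y+o(e^s)$. Hence $e^s\le C\kappa y$, by (4.7) when $s\ge1$ and trivially when $s<1$. By (4.6), $0\le\Phi_+(y)\le C\kappa y(1+y)e^{-by}=o(\kappa)$. Therefore $\alpha\Phi_-(y)=\kappa-o(\kappa)$.

Passing to subsequences shows that, for large $\kappa$, every maximizer is of one of two types:

- *low*: $-1<y<3/4$, and then $e^s/\kappa\to\infty$;
- *strictly high*: $y\ge m_-+K$, $\ 3\kappa/4<\alpha\Phi_-(y)\le\kappa$, $\ 0\le\Phi_+(y)\le\kappa$ and $e^s\le C\kappa y$.

*Step 3: $s_1<S$.* Otherwise $y(s)\ge c\kappa^2$ almost everywhere on $[S-1,S]$, so $m_0(P_S)\ge c\kappa^2$. Taking $Q=(\delta_0+P_S)/2$ in (3.5) gives $R_-\ge m_0^2/8-S/(2b)$. Since $R_+\ge0$, inequality (4.3) then gives $m_0\le C\kappa$. This is a contradiction.

*Step 4: the solution cannot continue past $s_1$.* Near $s_1$, the maximizer $m_+$ remains unique and nondegenerate. Hence
$$
D(s)=\max_{y\le1}H(y;P_s,m_+)-\max_{y\ge1}H(y;P_s,m_+)
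$$
is Lipschitz there. By Step 2 and upper semicontinuity, every maximizer $y\ge1$ at a date near $s_1$ is high. By the definition of $s_1$, the set $E=\{s>s_1:y(s)<1\}$ therefore has positive measure in every right neighbourhood of $s_1$.

It follows that there is a low maximizer at $s_1$, and hence $s_1>1$. Letting $s\uparrow s_1$ shows that there is also a strictly high one. Thus $D(s_1)=0$.

When $\nu_s=\delta_{y_1}$, formulas (3.7) and (3.8) show that the time derivative of $H$ at a fixed $y$ is
$$
\begin{aligned}
\dot H(y)={}&\frac\alpha b\,p_-(y)[p_-(y_1)-1]+\alpha\frac{(y-m_-)p_-(y)\,(y_1-m_-)p_-(y_1)}{1+bV_-}\\
&-\frac{\hat\alpha}b\,p_+(y)[p_+(y_1)-1]+\hat\alpha\frac{(y-m_+)p_+(y)\,(y_1-m_+)p_+(y_1)}{1-bV_+}.
\end{aligned}
$$
Evaluate this expression at $s_1$, for any low maximizer $y_1$ and any strictly high maximizer $y_2$. Put $\omega=p_+(y_1)$, so that $\omega/\kappa\to\infty$.

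The equation $\Phi(y_1)=\kappa$ gives $\alpha|\Phi_-(y_1)|\le2\hat\alpha\omega$ for large $\kappa$. Since $m_-\to\infty$,
$$
p_-(y_1)=o(\omega),\qquad|y_1-m_-|\,p_-(y_1)\le(2\hat\alpha/\alpha+o(1))\,\omega .
$$
The four quantities $p_\pm(y_2)$ and $(y_2-m_\pm)p_\pm(y_2)$ are $O(\kappa)=o(\omega)$. Using (4.6) and $b=\alpha/4$, we obtain
$$
\dot H(y_1)-\dot H(y_2)\le\hat\alpha\omega^2\Big(\frac{4\hat\alpha}\alpha-\frac1b+1+o(1)\Big)=\hat\alpha\omega^2(-3+o(1))<0 .
$$

Now fix a large $\kappa$. By continuity and the envelope theorem, $D'<0$ almost everywhere on $E\cap(s_1,s_1+\epsilon)$ for some $\epsilon>0$. In this interval, almost every point of $\{D>0\}$ belongs to $E$. So the positive part of $D$ is nonincreasing, and $D\le0$.

On the other hand, $D\ge0$ almost everywhere on $E$. Hence $D=0$, and so $D'=0$, almost everywhere on $E\cap(s_1,s_1+\epsilon)$. This set has positive measure, which is a contradiction. $\square$

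Theorems 3.1 and 4.1 and Lemmas 4.2–4.4 together give the main result.

**Theorem 4.2.** Let $\alpha\in(0,1]$ and $\Gamma>0$, and consider the strategies of Definition 2.1.

**(1) Existence.** For all $T>0$, $\kappa\ge1$ and $\beta_4\ge0$ there is a possibly relaxed equilibrium. The equilibria are exactly the strategies given by (4.2) and (3.2), where $\nu$ is a solution of (E). Their pre-default value is
$$
J^{\pi^*}(t,x,0)=a(t)x+B_1(t)+\frac{I(s)-R(P_s)}\gamma,\qquad s=\lambda(T-t).
$$

**(2) Uniqueness.** Suppose that $\beta_4=0$ or that one of (a)–(c) in Lemma 4.3 holds. Then the equilibrium bond holding is unique, pure and continuous. Combined with (4.2) and a fixed maximizer of $F_2$, it is an equilibrium at every date. If also $\alpha\ge1/2$, the whole equilibrium is unique.

For $\beta_4>0$, the holding is obtained from (3.2), where $y(s)$ is the unique root of
$$
\kappa=\alpha(1+y-m_-)p_-(y)+\hat\alpha(1+y-m_+)p_+(y), \tag{4.8}
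$$
with $m_\pm$ and $p_\pm$ evaluated at $P_s$. For $\beta_4=0$, and in the uniform limit as $\beta_4\downarrow0$, it is
$$
\pi_{\rm p}^*(t)=\frac{\kappa-1}{\gamma\zeta\kappa}\Big[1+(\kappa-1)e^{-\kappa\lambda(T-t)}\Big]e^{-r(T-t)}. \tag{4.9}
$$

**(3) Failure of purity.** For each $\alpha\in(0,1)$ there is a constant $\kappa_0(\alpha)$ such that no pure equilibrium exists when $\beta_4=\alpha\gamma/4$, $\kappa\ge\kappa_0(\alpha)$ and $\lambda T\ge3\ln\kappa$.

To obtain (4.9), note that for $b=0$ the function $w=y-I$ solves $w'=\kappa-1-\kappa w$ with $w(0)=\kappa-1$.

We now compare Theorem 4.2 with the extended HJB method for $\alpha=1$. Take the system (3.8)–(3.9) of Zhang and He, multiply the default intensity by $1-\phi_4$, and add the penalty rate $\lambda\ell(\phi_4)/\beta_4$. In their affine ansatz, write the differences between the pre-default and post-default functions $V$ and $\underline g$ as $(\hat I-\hat R)/\gamma$ and $(\hat I-\hat m)/\gamma$. The optimal multiplier $1-\phi_4$ is $\hat p=e^{b(f(\hat y,\hat m)-\hat R)}$, and the system becomes
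$$
\kappa=(1+\hat y-\hat m)\hat p,\qquad b\hat R'=\hat p-1,\qquad\hat m'=(\hat y-\hat m)\hat p,\qquad\hat R(0)=\hat m(0)=0. \tag{4.10}
$$
Let $\hat\pi_{\rm p}$ be the corresponding bond holding.

**Proposition 4.1.** Let $\alpha=1$, $b>0$ and $\kappa>1$. Define $y_0>0$ and $p_0=e^{bf(y_0,0)}$ by $(1+y_0)p_0=\kappa$. As $t\uparrow T$,
$$
\hat\pi_{\rm p}(t)-\pi_{\rm p}^*(t)=\frac{b\,p_0^2y_0^3}{2\gamma\zeta}\cdot\frac{1+by_0(1+y_0)}{1+b(1+y_0)^2}\,\lambda^2(T-t)^2+o\big((T-t)^2\big).
$$
In particular, $\hat\pi_{\rm p}$ is not part of an equilibrium for (3.1).

*Proof.* By (3.7), (3.8) and (4.8), the triple $(y,m_-,R_-)$ satisfies (4.10), except that the right side of the equation for $m_-'$ is divided by $1+bV_-$. The first equation of (4.10) defines $y$ as a smooth function of $(m,R)$, with
$$
\partial_my(0,0)=\frac{1+by_0(1+y_0)}{1+b(1+y_0)^2}.
$$
The law $p_-P_s$ has mass $p_0s+o(s)$ near $y_0$ and the rest at zero. Thus $V_-=p_0y_0^2s+o(s)$. By Gronwall's inequality the two solutions differ by $O(s^2)$. Integrating the difference of the equations then gives
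$$
\hat m-m_-=\tfrac12bp_0^2y_0^3s^2+o(s^2),\qquad\hat R-R_-=O(s^3),\qquad\hat I-I=O(s^3).
$$
The expansion follows from (3.2). The last assertion follows from uniqueness. $\square$

## 5. Numerical analysis

### 5.1. Reinsurance and stock holdings

By (4.2), these two decisions do not depend on $\beta_4$ or on the bond parameters. Default ambiguity therefore leaves their sensitivity to the other parameters unchanged.

### 5.2. The defaultable bond

We use the parameters of Zhang and He: $\alpha=0.8$, $\gamma=0.5$, $\delta=0.01$, $\zeta=0.5$, $\lambda=0.002$ and $T=10$. Their remaining parameters give $\Gamma=2$. Here $\kappa=10$ and $S=0.02$, and (4.4) holds for all $\beta_4\le0.97$. The equilibrium is unique and pure throughout this range.

At the horizon, (4.8) is the scalar equation
$$
10=(1+y)\big(0.8\,e^{bf(y,0)}+0.2\,e^{-bf(y,0)}\big),
$$
and $\pi_{\rm p}^*(T)=4y$. Its solutions are as follows.

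| $\beta_4$ | $y$ | $\pi_{\rm p}^*(T)$ | Worst-case default intensity divided by $\lambda$ |
|---|---|---|---|
| 0 | 9.00 | 36.0 | 1.00 |
| 0.01 | 6.03 | 24.1 | 1.62 |
| 0.1 | 2.63 | 10.5 | 3.37 |
| 0.5 | 1.13 | 4.5 | 5.83 |

Zhang and He set the ambiguity level for claims at $0.1$. Assigning the same level to default reduces the terminal bond holding by about 70%.

Formula (4.9) involves neither $\alpha$ nor any stock or insurance parameter. The dependence on $\alpha$ reported in Figure 6a of Zhang and He therefore cannot occur in their model. It does occur when default is ambiguous. For $b>0$ and $\kappa>1$, the terminal root $y$ is positive and $\partial_\alpha\Phi(y)=2(1+y)\sinh(bf(y,0))>0$. Wherever (4.4) holds we also have $\Phi'>0$, so the terminal holding is strictly decreasing in $\alpha$.

## 6. Conclusion

We have extended the equilibrium theorem of Zhang and He to an ambiguous default intensity, to all claim measures with finite first moment, and to all $\alpha>0$ with $\Gamma>0$. Among deterministic strategies, an equilibrium at almost every date always exists if the bond holding may be relaxed. For $\alpha=1$ it is unique and pure for every horizon. For each $\alpha\in(0,1)$, the bond holding is unique and pure under the conditions of Lemma 4.3, while some markets have no pure equilibrium.

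Two questions remain open. We have not determined whether the equilibrium bond holding is unique outside the cases of Theorem 4.2(2). Our uniqueness and nonexistence statements also do not cover strategies that react to wealth, or stock and reinsurance decisions that react to default.
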